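# A ŁOJASIEWICZ INEQUALITY FOR DEFINABLE VECTOR FUNCTIONS, AND A CONVERSE OF THE MULTIPLIER RULE UNDER THOM'S CONDITION

Claude

*Autonomous unpublished manuscript*

Kruger [1] derived a multiplier rule as a necessary condition for an abstract property of extremeness. This property is topological: it survives any homeomorphism of the space in which the criterion and the constraints take their values. The multiplier rule does not. For example, the stationary point of $x^3$ disappears when the values of the function are replaced by their cube roots. In this article we determine, for finite-dimensional problems with definable (for example, semialgebraic) data, exactly which stationary points can be removed by a definable homeomorphism of the space of values.

The answer rests on an extension of the Kurdyka–Łojasiewicz inequality to vector functions. In the smooth case it reads as follows. Let $\varphi:R^n\to R^m$ be definable and of class $C^1$, and let $V$ be a bounded open definable set. We look for a definable homeomorphism $\Psi$, defined near $\varphi(\operatorname{cl}V)$, such that

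$$\|(\Psi\circ\varphi)'(x)^*z^*\|\geqslant\|z^*\|\quad\text{for all } z^*\in R^m \tag{1}$$

whenever $x\in V$ and $\varphi(x)$ lies outside a closed nowhere dense definable set. We prove that $\Psi$ exists if and only if the fibers of $\varphi$ satisfy Thom's regularity condition. The same is true for nonsmooth and multivalued definable maps with closed graph. Under Thom's condition, one homeomorphism makes the multiplier rule necessary and sufficient for a point to be a limit of locally extreme points. The condition always holds outside a set of values of codimension at least two. It holds everywhere if each fiber contains only finitely many stationary points. Without it the converse of the multiplier rule can fail, even for an open polynomial map.

For $m=1$ inequality (1) is due to Łojasiewicz [2] and Kurdyka [3]. It was extended to nonsmooth functions in [4], interpreted as metric regularity in [5], and extended to families of sets with one real parameter in [6]. For $m>1$ one has Ioffe's theorem on critical values [7], and Hölder metric regularity of open semialgebraic maps (see [8]). These need no condition of Thom's type, but they give no uniform linear estimate near critical values. The deduction of Thom's condition from a gradient inequality is classical [9]. Massey [10] carried it out for vector functions, taking a power-type inequality as a hypothesis. As far as we know, the opposite implication is new for $m>1$. Shiota's triangulation of Thom maps [11] changes the coordinates in both spaces, and so gives no estimate in the original metric of $R^n$.

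Definitions and preliminary facts are collected in Sec. 1. Section 2 contains the main step, a theorem on definable differential forms. In Sec. 3 we combine it with the smooth triangulation theorem of Ohmoto and Shiota [12] and Pawłucki [13]. Consequences for extremal problems and two examples are given in Sec. 4.

Throughout, $X=R^n$ and $Z=R^m$ are Euclidean spaces identified with their duals. The closed unit ball is denoted by $B$, closure by cl, and the projection of any product onto its factor $Z$ by $\pi$. "Definable" means definable in a fixed o-minimal expansion of the real field. We use the standard facts in [14]: monotonicity, $C^p$ cell decomposition, definable choice, curve selection, and the properties of dimension. We also use two facts from [14, Chap. 8]. A continuous definable function on a closed set has a continuous definable extension to the whole space. A closed definable subset of a definable set is a definable retract of one of its closed neighborhoods.

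An *arc* is a definable map of an open interval into a Euclidean space. It is of class $C^1$ outside a finite set. A relation holds *along* an arc if it holds for all but finitely many values of the parameter.

## 1. EXTREME POINTS AND STATIONARY POINTS

As in [1], $N_0(x|\Omega)$ is the cone of those $x^*$ for which $\langle x^*,x'-x\rangle\leqslant o(\|x'-x\|)$, $x'\in\Omega$. The generalized normal cone $K(x|\Omega)$ consists of the limits of vectors $x_k^*\in N_0(x_k|\Omega)$ as $x_k\to x$ in $\Omega$.

Let $\Gamma\subset X\times Z$ be a closed definable set, with fibers $\Gamma_z=\{x:(x,z)\in\Gamma\}$. A point $(x^0,z^0)\in\Gamma$ is *locally extreme* if there are a $\delta>0$ and a sequence $z_k\to z^0$ such that $\Gamma_{z_k}\cap[x^0+\delta B]=\varnothing$. The closure of the set of locally extreme points is denoted by $E$. The basic example is

$$\Gamma=\{(x,z):x\in\Omega,\ \varphi(x)-z\in M\}. \tag{2}$$

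Here $(x^0,0)$ is locally extreme precisely when $x^0$ is $(\varphi,\Omega\cap[x^0+\delta B],M)$-extreme in the sense of [1] for some $\delta>0$. This covers local solutions of problems of mathematical programming and of vector optimization. If $\Gamma$ is the graph of a continuous map, then $E=\varnothing$ means that the map is open.

For $(x,z)\in\Gamma$ we put

$$\mu(x,z)=\inf\{\|x^*\|:(x^*,-z^*)\in K(x,z|\Gamma),\ \|z^*\|=1\},$$

where $\inf\varnothing=\infty$. The point is *stationary* if $\mu(x,z)=0$, that is, if

$$(0,-z^*)\in K(x,z|\Gamma)\quad\text{for some } z^*\neq0. \tag{3}$$

This is the geometric form of the multiplier rule. For the set (2) with Lipschitz $\varphi$ it implies the conditions of [1, Theorem 3]. We need the following properties; 1), 2), and 4) hold for any locally closed $\Gamma$.

1) The number $1/\mu(x^0,z^0)$ is the infimum of those $L>0$ for which

$$\operatorname{dist}(x,\Gamma_z)\leqslant L\|z'-z\| \tag{4}$$

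for all $z,z'$ near $z^0$ and all $x\in\Gamma_{z'}$ near $x^0$. This is Mordukhovich's criterion [15, Theorem 9.40]. Thus the nonstationary points are the points of metric regularity of the map with graph $\Gamma$.

2) The function $\mu$ is lower semicontinuous on $\Gamma$ and vanishes on $E$. Both assertions follow from 1).

3) The set $\Delta\subset Z$ of projections of stationary points is definable, and $\dim\Delta<m$ [7].

4) Suppose that a curve $(x(\cdot),z(\cdot))$ in $\Gamma$ is differentiable at $t$ and that $\mu(x(t),z(t))\geqslant c>0$. Then

$$|\langle x^*,\dot x(t)\rangle|\leqslant c^{-1}\|\dot z(t)\|\quad\text{for all } x^*\in N_0(x(t)|\Gamma_{z(t)})\cap B.$$

Indeed, let $L>1/c$. By (4), for small $h$ there are $x_h\in\Gamma_{z(t)}$ with $\|x_h-x(t+h)\|\leqslant L\|z(t+h)-z(t)\|$. Since $\langle x^*,x_h-x(t)\rangle\leqslant o(|h|)$, we obtain

$$\langle x^*,x(t+h)-x(t)\rangle\leqslant L\|z(t+h)-z(t)\|+o(|h|).$$

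It remains to divide by $|h|$ and let $h$ tend to zero from both sides.

A *change of scale* is a homeomorphism $\Psi$ of an open set $W\subset Z$ onto an open subset of $Z$. It carries $\Gamma$ to the locally closed set

$$\Gamma^\Psi=\{(x,\Psi(z)):(x,z)\in\Gamma,\ z\in W\}.$$

In particular, the graph of $\varphi$ becomes the graph of $\Psi\circ\varphi$. We write $\mu_\Psi(x,z)$ for the value of $\mu$ computed for $\Gamma^\Psi$ at $(x,\Psi(z))$. A change of scale preserves the fibers and the locally extreme points. Hence 2) gives the next property.

5) For every change of scale, $\mu_\Psi=0$ at all points of $E$ lying over $W$.

Now let $U\subset X\times Z$ be a bounded open definable set. We form the bounded definable set

$$\mathscr N=\{(z,x,x^*):(x,z)\in\Gamma\cap U,\ \mu(x,z)>0,\ x^*\in N_0(x|\Gamma_z)\cap B\}.$$

**Condition T** (over a point $z\in Z$). The set $\{x:(x,z)\in\Gamma\cap\operatorname{cl}U\}$ has a finite partition into definable $C^1$ manifolds with the following property. If $(z,x,x^*)\in\operatorname{cl}\mathscr N$, then $x^*$ is orthogonal at $x$ to the manifold containing $x$.

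We say that Condition T holds *on* $U$ if it holds over every $z$. For the graph of a smooth $\varphi$ it is Thom's condition on the fibers: every limit of the spaces $\ker\varphi'(x_k)$ along regular points $x_k\to x$ contains the tangent space of the stratum of the fiber through $x$.

6) Condition T holds over $z$ if and only if $\langle x^*,\dot x\rangle=0$ along every arc $(z,x(t),x^*(t))$ in $\operatorname{cl}\mathscr N$ with this constant $z$.

Necessity is clear, since the arc $x(\cdot)$ splits into finitely many pieces, each lying in one manifold. For sufficiency, start from any finite partition into definable $C^1$ manifolds. For a member $S$ of it, let $S'$ be the set of points at which orthogonality fails. Suppose that $S'$ has interior points in $S$. Choose an offending vector $x^*(x)$ definably; it is continuous on a smaller open set. Then $\langle x^*,\dot x\rangle\neq0$ on some short arc, which is a contradiction. So $\dim S'<\dim S$. We keep $S\setminus\operatorname{cl}S'$, partition the remainder, and continue by induction on the dimension.

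In complex geometry a description of Thom's condition of this kind is given in [16].

## 2. MAJORANTS OF DEFINABLE DIFFERENTIAL FORMS

Let $\omega$ be a continuous definable vector field on $Z\times R^k$, regarded as a differential form. Let $P\subset Z\times R^k$ be a bounded definable set. We call $P$ *isotropic* if $\langle\omega(q),\dot q\rangle=0$ along every arc $q$ in $P$ for which $\pi q$ is constant. A definable map $\Phi:Z\to R^N$, with any $N$, is a *majorant* for $P$ if

$$|\langle\omega(q),\dot q\rangle|\leqslant\Big\|\frac d{dt}\Phi(\pi q)\Big\| \tag{5}$$

along every arc $q$ in $P$.

**THEOREM 1.** a) If $P$ is isotropic, then it has a bounded majorant.

b) The set $P$ has a continuous majorant if and only if $\operatorname{cl}P$ is isotropic.

The proof of a) is a version, for several parameters, of Kurdyka's device [3] of choosing a nearly worst point in each fiber. The points so chosen need not have a limit as $z$ approaches a given value. The essential content of b) is that this loss of continuity can be repaired. We first recall a standard lemma (compare [17]).

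**LEMMA 1.** Let $O\subset R^l$ be open and definable, let $u$ be a bounded definable vector function on $O\times(0,s_0)$, and let $u_0(y)=\lim_{s\to0}u(y,s)$. Then for all $y$ in a dense open definable subset of $O$, the function $u_0$ and, for small $s$, the functions $u(\cdot,s)$ are of class $C^1$ near $y$, and $u'_y(y,s)\to u_0'(y)$ as $s\to0$.

**Proof.** We may take $u$ scalar. Cell decomposition gives finitely many open cells, with dense union in $O$, over each of which $u_0$ is $C^1$ and $u$ is $C^1$ for $0<s<\delta(y)$. Here $\delta$ is continuous and positive. Put $v=u-u_0$. By monotonicity, $\partial v/\partial y_i$ has a limit in $[-\infty,\infty]$ as $s\to0$.

Suppose that this limit is positive on an open set. Then $\partial v/\partial y_i\geqslant c(y)$ there for $s<\delta_1(y)$, with positive definable functions $c$ and $\delta_1\leqslant\delta$. On some closed box these functions are continuous, and hence bounded away from zero. Integration along an edge of the box contradicts $v\to0$. A negative limit is excluded in the same way. Thus the limit is zero outside a nowhere dense definable set.

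**Proof of Theorem 1.** We begin with necessity in b). Let $\Phi$ be a continuous majorant, and let $q_0$ be an arc in $\operatorname{cl}P$ with constant projection. Choose definably $q(t,s)\in P$ with $\|q(t,s)-q_0(t)\|<s$, and apply Lemma 1 to $(q,\Phi(\pi q))$. For all but finitely many $t$ this function is $C^1$ near $t$ when $s$ is small, so (5) holds at $t$. As $s\to0$, the right-hand side tends to the norm of the derivative of the constant $\Phi(\pi q_0)$. Hence $\langle\omega(q_0),\dot q_0\rangle=0$.

We prove a) and sufficiency in b) together, by induction on $d=\dim P$. A majorant will mean a bounded one in a) and a continuous one in b). Finitely many maps $\Phi$ can be joined into one vector function and multiplied by a constant. It is therefore enough to estimate the left-hand side of (5) by a constant times a finite sum of terms of the form on the right. For the same reason, a finite union of sets with majorants has a majorant.

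For $d\leqslant0$ there is nothing to prove. For $d>0$ we may assume that $P$ is a $C^1$ cell, the coordinates of $Z$ being listed first. By induction, every definable subset of $P$ of dimension less than $d$ has a majorant. In b) this is also true of such subsets of $\operatorname{cl}P$. Put $l=\dim\pi P$.

*The case* $l<d$. The free coordinates of the cell give a definable $C^1$ parametrization $q=\sigma(y,b)$ by an open set $O\subset R^l\times R^{d-l}$. Here $y$ and $\pi q$ determine each other. By isotropy and continuity, $\langle\omega(\sigma),\partial\sigma/\partial b_i\rangle=0$. Hence there is a definable $\eta:O\to R^l$ such that

$$\langle\omega(q),\dot q\rangle=\langle\eta(y,b),\dot y\rangle \tag{6}$$

along every arc in $P$. If $l=0$, we are done. Otherwise put $H(y)=\{\eta(y,b):(y,b)\in O\}$.

The set $Y$ of those $y$ for which $H(y)$ is unbounded has empty interior. Otherwise, on an open set we could choose definably $b(y,s)$ with $\|\eta(y,b(y,s))\|\geqslant1/s$. The function $u(y,s)=\sigma(y,b(y,s))$ is bounded, and $\eta(y,b(y,s))=u_y'(y,s)^*\omega(u(y,s))$ wherever $u(\cdot,s)$ is differentiable. By Lemma 1 the last expression has a finite limit for some $y$, which is a contradiction. So the part of $P$ over $Y$ has dimension less than $d$, and has a majorant.

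For each remaining $y$ there are $b_1(y),\dots,b_l(y)$ such that every element of $H(y)$ is a linear combination of the vectors $\eta(y,b_j(y))$ with coefficients in $[-2,2]$. To see this, choose in $H(y)$ a basis of its linear span whose parallelepiped has more than half the supremum of the possible volumes. Apply Cramer's rule, and add arbitrary elements if the basis has fewer than $l$ members. The choice can be made definably.

The sets $P_j=\{\sigma(y,b_j(y))\}$ have dimension at most $l$, so they have majorants. An arc $q=\sigma(y,b)$ with $y\notin Y$ gives arcs $q_j=\sigma(y,b_j(y))$ in $P_j$ with $\pi q_j=\pi q$. By (6),

$$|\langle\omega(q),\dot q\rangle|\leqslant2\sum_{j=1}^l|\langle\omega(q_j),\dot q_j\rangle|.$$

This yields a majorant for $P$.

*The case* $l=d$. Now $P$ is the graph of a continuous map on $\pi P$. In a) we let $\Phi(z)$ be a fixed large multiple of the point of $P$ over $z$, and put $\Phi=0$ outside $\pi P$. This completes the proof of a).

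In b), put $F=\operatorname{cl}P\setminus P$. This set is compact, because a cell is locally closed. Since $\dim F<d$, it has a continuous majorant $\Phi_F$. A point of $\operatorname{cl}P$ whose projection lies in $\pi P$ belongs to $P$, by continuity of the map with graph $P$. Thus two distinct points of $\operatorname{cl}P$ with the same projection both lie in $F$. This has the following consequence.

(∗) Let $Q\subset\operatorname{cl}P$ be compact and definable. Let $u$ be a continuous definable vector function on $Q$ whose restriction to $Q\cap F$ depends only on $\pi q$. Then $u=\Phi\circ\pi$ on $Q$ for some continuous definable $\Phi$ on $Z$.

Indeed, $u$ is constant on the fibers of $\pi|Q$. By compactness the induced function on $\pi Q$ is continuous, and it extends to $Z$.

Choose a compact definable neighborhood $Q_1$ of $F$ in $\operatorname{cl}P$ and a continuous definable retraction $r:Q_1\to F$. The compact set $Q_2=\operatorname{cl}(\operatorname{cl}P\setminus Q_1)$ does not meet $F$. Applying (∗) to $u(q)=q$, we obtain a continuous majorant for $Q_2$, since $\omega$ is bounded there.

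On $Q_1$ put

$$e(q)=q-r(q),\qquad v(q)=\omega(q)-\omega(r(q)).$$

Along any arc $q$ in $Q_1$ the compositions $r,e,v$ are also arcs, and

$$\langle\omega(q),\dot q\rangle=\langle\omega(r),\dot r\rangle+\langle\omega(r),\dot e\rangle+\frac d{dt}\langle v,q\rangle-\langle\dot v,q\rangle.$$

The arc $r$ lies in $F$. Hence, with a constant $C$ independent of the arc,

$$|\langle\omega(q),\dot q\rangle|\leqslant\Big\|\frac d{dt}\Phi_F(\pi r)\Big\|+C\|\dot e\|+\Big|\frac d{dt}\langle v,q\rangle\Big|+C\|\dot v\|. \tag{7}$$

The function $u=(\Phi_F(\pi r),e,\langle v,q\rangle,v)$ is continuous on $Q_1$ and equals $(\Phi_F(\pi q),0,0,0)$ on $F$. By (∗) and (7), $Q_1$ has a continuous majorant. Since $P\subset Q_1\cup Q_2$, the theorem is proved.

## 3. THE VECTOR ŁOJASIEWICZ INEQUALITY

In this section $\Gamma\subset X\times Z$ is closed and definable, $U$ is bounded, open, and definable, and $p$ is a positive integer.

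**THEOREM 2.** The following assertions are equivalent.

(i) Condition T holds on $U$.

(ii) There is a definable change of scale $\Psi$ on a neighborhood of $\pi(\operatorname{cl}U)$ such that

$$\mu_\Psi(x,z)\geqslant1\quad\text{for all }(x,z)\in(\Gamma\cap U)\setminus E. \tag{8}$$

(iii) There are a definable change of scale $\Psi$ on a neighborhood of $\pi(\operatorname{cl}U)$ and a nowhere dense definable set $\Delta'\subset Z$ such that $\mu_\Psi(x,z)\geqslant1$ whenever $(x,z)\in\Gamma\cap U$ and $z\notin\Delta'$.

When they hold, $\Psi$ can be chosen so that $\Psi^{-1}$ is of class $C^p$.

By property 5), no change of scale can make (8) hold on a larger subset of $\Gamma\cap U$. The next theorem shows when Condition T is automatic.

**THEOREM 3.** a) There is a closed definable set $\Theta\subset Z$ with $\dim\Theta\leqslant m-2$ such that Condition T holds over every $z\notin\Theta$. For $m=1$ this set is empty.

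b) Condition T holds over $z$ if $\Gamma\cap\operatorname{cl}U$ has only finitely many stationary points over $z$.

c) Condition T holds on $U$ if all the fibers $\Gamma_z$ are convex and $E\cap\operatorname{cl}U=\varnothing$.

By a), Theorem 2 applies to $U\cap(X\times W)$ for every open definable $W$ whose closure misses $\Theta$. If $m=1$ and $\Gamma$ is an epigraph, we recover the nonsmooth Kurdyka–Łojasiewicz inequality for the lower generalized semidifferential of [1].

If $\Psi$ is not required to be continuous across the exceptional values, no condition is needed.

**THEOREM 4.** Let $A\subset Z$ be an open ball. There are a dense open definable set $Z_0\subset A$ and a definable $C^p$ diffeomorphism $\Psi$ of $Z_0$ onto a bounded open subset of $Z$ such that $\mu_\Psi\geqslant1$ at all points of $\Gamma\cap U$ over $Z_0$.

This may be compared with Sabbah's theorem [18] that a proper complex analytic map acquires Thom's property after a modification of its target.

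We use the following result of Pawłucki [13]; the semialgebraic $C^1$ case goes back to [12].

**Triangulation theorem.** Let $A\subset R^k$ be compact and definable, and let $\Phi$ be a continuous definable vector function on $A$. There are a finite simplicial complex in $R^k$, with underlying polyhedron $\Pi$, and a definable homeomorphism $h:\Pi\to A$ such that $h$ and $\Phi\circ h$ have $C^p$ extensions to a neighborhood of $\Pi$. Moreover, $h$ is a $C^p$ embedding on each open simplex, and finitely many prescribed definable subsets of $A$ are unions of images of open simplices.

From now on $\omega(z,x,x^*)=(0,x^*,0)$, so that $\langle\omega(q),\dot q\rangle=\langle x^*,\dot x\rangle$. The set $\mathscr N$ is always isotropic, because along an arc in one fiber the definition of $N_0$ gives $\langle x^*,\pm\dot x\rangle\leqslant0$. By property 6), Condition T on $U$ means that $\operatorname{cl}\mathscr N$ is isotropic.

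**LEMMA 2.** Let $\Psi$ be a definable change of scale on $W$, and let $\Delta'$ be a nowhere dense definable set. Suppose that

$$|\langle x^*,\dot x\rangle|\leqslant\Big\|\frac d{dt}\Psi(z)\Big\| \tag{9}$$

along every arc $(z,x,x^*)$ in $\mathscr N$ with $z\in W\setminus\Delta'$. Then $\mu_\Psi\geqslant1$ at every point of $(\Gamma\cap U)\setminus E$ over $W$.

**Proof.** Let $(x^0,z^0)$ be such a point, and put $g=\Psi^{-1}$. Choose $\delta>0$ and an open ball $D\subset\Psi(W)$ about $\Psi(z^0)$ such that $[x^0+3\delta B]\times g(D)\subset U\setminus E$. The point is not locally extreme, so after shrinking $D$ we may assume that $\Gamma_{g(w)}$ meets $x^0+\delta B$ for all $w\in D$.

Fix $a\in x^0+\delta B$ and put $\rho(w)=\operatorname{dist}(a,\Gamma_{g(w)})$ for $w\in D$. This function is lower semicontinuous, because $\Gamma$ is closed. Any nearest point $x$ lies in $x^0+3\delta B$, so $(x,g(w))$ is not locally extreme. Therefore $\rho$ is also upper semicontinuous.

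The function $\rho$ is $C^1$ outside a closed nowhere dense definable set $\Sigma$. By property 3) we may assume that $\Sigma$ contains $\Psi(W\cap(\Delta\cup\Delta'))$. Let $w\in D\setminus\Sigma$. If $\rho(w)=0$, then $\rho'(w)=0$. Otherwise take a unit vector $v$, and for small $t$ choose definably a point $x(t)\in\Gamma_{g(w+tv)}$ nearest to $a$. Put $x^*=(a-x)/\|a-x\|$. Then $(g(w+tv),x(t),x^*(t))$ is an arc in $\mathscr N$, and by (9)

$$\Big|\frac d{dt}\rho(w+tv)\Big|=|\langle x^*,\dot x\rangle|\leqslant1$$

along it. By continuity of $\rho'$ at $w$ it follows that $\|\rho'(w)\|\leqslant1$.

By Fubini's theorem, every segment in $D$ has arbitrarily close translates that meet $\Sigma$ in a set of length zero. Such an intersection is definable, and hence finite. Since $\rho$ is continuous, it is Lipschitz on $D$ with constant 1. Taking $a\in\Gamma_{g(w')}\cap[x^0+\delta B]$, we obtain (4) for $\Gamma^\Psi$ with $L=1$. It remains to use property 1).

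**Proof of Theorem 2.** Suppose that (i) holds. By Theorem 1, $\mathscr N$ has a continuous majorant $\Phi$. Apply the triangulation theorem to $\Phi$ on a closed ball $A\subset Z$ whose interior contains $\pi(\operatorname{cl}U)$. Let $C>0$ bound, on $\Pi$, the norm of the derivative of the extension of $\Phi\circ h$. Put $\Psi=Ch^{-1}$ on the interior of $A$. By invariance of domain this is a change of scale, and its inverse is $C^p$. Along every arc $z$ in its domain,

$$\Big\|\frac d{dt}\Phi(z)\Big\|\leqslant\Big\|\frac d{dt}\Psi(z)\Big\|. \tag{10}$$

Thus (9) holds, and Lemma 2 gives (ii).

Suppose that (ii) holds. Nonstationary points lie outside $E$. Hence property 4), applied to $\Gamma^\Psi$, gives (9) along every arc in $\mathscr N$. A continuous definable extension of $\Psi|\pi(\operatorname{cl}U)$ to $Z$ is therefore a majorant for $\mathscr N$. Theorem 1 now gives (i).

Properties 2) and 3) show that (ii) implies (iii) with $\Delta'=\Delta$. Finally, (iii) and property 4) give the hypothesis of Lemma 2, and hence (ii). The theorem is proved.

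**Proof of Theorem 3.** a) Decompose $\operatorname{cl}\mathscr N$ into $C^1$ cells, with the coordinates of $Z$ listed first. Let $\Theta$ be the closure of the union of those projections of cells that have dimension at most $m-2$. By property 6) it is enough to prove that a cell $Q$ with $l=\dim\pi Q\geqslant m-1$ is isotropic.

Parametrize $Q$ by $\sigma(y,b)$ as in Sec. 2. If $Q$ is not isotropic, then on some open set of parameters we have

$$\langle\omega(\sigma),\partial\sigma/\partial b_i\rangle\neq0 \tag{11}$$

for some $i$. When $l=m-1$, write $z=(y,z'')$ after reordering the coordinates. Then $\pi Q$ is a graph $z''=\theta(y)$, and we put $\beta(z)=z''-\theta(y)$ for $y$ in the open domain of $\theta$. When $l=m$, put $\beta=0$. In both cases $y$ and $\beta(z)$ determine $z$. Let $\mathscr N_c$ be the part of $\mathscr N$ on which $\beta=c$.

By curve selection, each point $\sigma(y,b)$ is the limit of an arc in $\mathscr N$. Near the end of this arc, $\beta$ either vanishes or tends to zero strictly monotonically. Consequently, for some $\kappa\in\{-1,0,1\}$,

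$$\operatorname{dist}(\sigma(y,b),\mathscr N_{\kappa s})\to0\quad\text{as } s\to+0.$$

On a smaller open set of parameters we may use the same $\kappa$. Choose definably $u(y,b,s)\in\mathscr N_{\kappa s}$ tending to $\sigma(y,b)$. By Lemma 1 there is a parameter point near which $u(\cdot,\cdot,s)$ is $C^1$ for small $s$, and at which its derivative tends to that of $\sigma$.

Let $Y_s$ be the $y$-component of $u(\cdot,\cdot,s)$. Its derivative at this point tends to the projection $(y,b)\mapsto y$. For small $s$, the level set of $Y_s$ through the point is therefore locally a definable $C^1$ manifold, and its tangent space tends to the space of the variables $b$. On this manifold $\pi u$ is constant. Since $\mathscr N$ is isotropic, the pullback of $\omega$ by $u(\cdot,\cdot,s)$ vanishes on the tangent space. Letting $s\to0$, we contradict (11).

b) Consider an arc in $\operatorname{cl}\mathscr N$ over $z$. On an interval where $(x(t),z)$ is stationary, $x$ takes finitely many values, so $\dot x=0$ along it. A nonstationary point has a definable open neighborhood in which $\mu\geqslant c>0$. By property 4), the part of $\mathscr N$ over this neighborhood has the majorant $\Phi(z)=z/c$. By Theorem 1 its closure is isotropic. Thus $\langle x^*,\dot x\rangle=0$ along the whole arc.

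c) Let $(z_k,x_k,x_k^*)\in\mathscr N$ converge to $(z,x,x^*)$. If $x'\in\Gamma_z$ is close to $x$, then $(x',z)\notin E$, so $x'$ is a limit of points $x_k'\in\Gamma_{z_k}$. By convexity $\langle x_k^*,x_k'-x_k\rangle\leqslant0$, and hence $\langle x^*,x'-x\rangle\leqslant0$. Thus $x^*\in N_0(x|\Gamma_z)$, and $\operatorname{cl}\mathscr N$ is isotropic. The theorem is proved.

**Proof of Theorem 4.** By Theorem 1, $\mathscr N$ has a bounded majorant $\Phi$. Choose a dense open definable set $Z_1\subset A$ that misses $\Delta$ and on which $\Phi$ is $C^p$. Let $G$ be the graph of $\Phi|Z_1$. Apply the triangulation theorem to $\operatorname{cl}G$, with $G$ as the prescribed subset, and let $C>0$ bound the derivative of $h$.

The map $\pi\circ h$ takes the open $m$-simplices in $h^{-1}(G)$ diffeomorphically onto disjoint open sets. Their union $Z_0$ is dense in $A$. Identify these simplices isometrically with disjoint open simplices in $Z$, and put $\Psi=C(\pi\circ h)^{-1}$. Then (10) holds along arcs in $Z_0$. No point of $E$ lies over $Z_0$, so Lemma 2 completes the proof.

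## 4. THE CONVERSE OF THE MULTIPLIER RULE

We can now say which stationary points of a closed definable set $\Gamma$ can be removed.

**COROLLARY 1.** A point of $\Gamma$ can be made nonstationary by a definable change of scale if and only if it has a neighborhood $U$ that contains no locally extreme points and on which Condition T holds.

If Condition T holds on $U$ and $\Psi$ is as in (8), then for $(x,z)\in\Gamma\cap U$ the following are equivalent:

a) the multiplier rule (3) holds for $\Gamma^\Psi$ at $(x,\Psi(z))$;

b) the multiplier rule holds at this point after every change of scale defined near $z$;

c) $(x,z)$ is a limit of locally extreme points.

**Proof.** Suppose that $\mu_\Psi>0$ at a point, with $\Psi$ definable. Then $\mu_\Psi\geqslant c>0$ on $\Gamma\cap U$ for a small ball $U$ about it. By property 5), $U$ misses $E$. The change of scale $\Psi/c$ satisfies (8), so Condition T holds on $U$. The other assertions follow from Theorem 2 and property 5).

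The same $\Psi$ gives a normal multiplier rule, with a uniform bound, for all Lipschitz criteria. These need not be definable. We write $D^-$ for the lower generalized semidifferential of [1].

**COROLLARY 2.** Let Condition T hold on $U$, let $\Psi$ be as in (8), and let $(x^0,z^0)\in(\Gamma\cap U)\setminus E$. Suppose that $x^0$ is a local solution of the problem

$$\varphi_0(x)\to\min,\qquad x\in\Gamma_{z^0},$$

where $\varphi_0$ is Lipschitz near $x^0$ with constant $C$. Then there are $x^*\in D^-\varphi_0(x^0)$ and $z^*$ with $\|z^*\|\leqslant C$ such that $-(x^*,z^*)\in K(x^0,\Psi(z^0)|\Gamma^\Psi)$.

**Proof.** By (4), the function $\varphi_0(x)+2C\|w-\Psi(z^0)\|$ has a local minimum on $\Gamma^\Psi$ at $(x^0,\Psi(z^0))$. The sum rule of [1] gives $x^*$ and $z^*$. By (8), $\|z^*\|\leqslant\|x^*\|\leqslant C$.

As in the scalar case, (8) also bounds lengths of trajectories. Let $(x(t),z(t))$ be a curve in $(\Gamma\cap U)\setminus E$, not necessarily definable, with $x$ and $\Psi\circ z$ absolutely continuous. If $-\dot x\in N_0(x|\Gamma_z)$ almost everywhere, then property 4) shows that the length of $x$ does not exceed the length of $\Psi\circ z$. This applies to sweeping processes driven by several parameters.

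**COROLLARY 3.** Let $\varphi:X\to Z$ be definable and of class $C^1$, and let $V\subset X$ be bounded, open, and definable. Let $\Gamma$ be the graph of $\varphi$, and let $U=V\times A$, where $A$ is an open ball containing $\varphi(\operatorname{cl}V)$. Then Condition T holds on $U$ if and only if there is a definable change of scale $\Psi$ near $\varphi(\operatorname{cl}V)$, of class $C^1$ outside a closed nowhere dense definable set $\Delta'$, such that (1) holds for all $x\in V$ with $\varphi(x)\notin\Delta'$. In particular, $\Psi$ exists if each fiber of $\varphi$ has only finitely many critical points in $\operatorname{cl}V$.

**Proof.** Condition T and the set $\Gamma\cap U$ do not change when $A$ is replaced by any bounded open definable neighborhood of $\varphi(\operatorname{cl}V)$. Where $\Psi\circ\varphi$ is $C^1$, the inequality $\mu_\Psi\geqslant1$ is (1). It remains to apply Theorem 2 and part b) of Theorem 3.

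**COROLLARY 4.** Let $z\mapsto\Gamma_z$ be a definable map on $Z$ with nonempty convex compact values, continuous in the Hausdorff metric. For every open ball $A\subset Z$ there is a definable change of scale $\Psi$ near $\operatorname{cl}A$ such that $w\mapsto\Gamma_{\Psi^{-1}(w)}$ is Lipschitz with constant 1 on every convex subset of $\Psi(A)$.

**Proof.** Here $E=\varnothing$. Apply part c) of Theorem 3 and Theorem 2 to $U=V\times A$, where the open ball $V$ contains all the fibers over $\operatorname{cl}A$. By (4), compactness, and continuity, the new map is locally Lipschitz with any constant greater than 1. Subdividing segments gives the assertion.

We end with two examples. In both, $\Gamma$ is the graph of an open polynomial map from $R^3$ to $R^2$, so that $E=\varnothing$.

**Example 1.** Let $\varphi(x)=(x_1,\ x_1^2+x_2^2-x_3^2)$. The stationary points fill the $x_1$-axis, and their values fill the parabola $z_2=z_1^2$. Thus near the origin $\mu$ has no lower bound of the form $c\|\varphi(x)\|^\alpha$ with $c>0$. However, each fiber contains at most one stationary point, so Theorem 2 applies. We may take

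$$\Psi(z)=(z_1,\ \psi(z_2-z_1^2)),\qquad\psi(s)=|s|^{1/2}\operatorname{sgn}s.$$

Indeed, $\Psi(\varphi(x))=(x_1,\psi(x_2^2-x_3^2))$. Where $x_2^2\neq x_3^2$, the gradients of its two components are orthogonal and have norms at least 1. By property 4) and Lemma 2, no stationary points remain.

**Example 2.** Let $\varphi(x)=(x_1^3-x_2^2x_3,\ x_2)$. This is a cubic variant of Lê's well-known example of a map without Thom's property. It is open, since $x\mapsto(\varphi(x),x_3)$ is a homeomorphism. The fiber over zero is the $x_3$-axis. At the regular points $(0,x_2,x_3)$, $x_2\neq0$, the kernel of $\varphi'$ is the $x_1$-axis. So Condition T fails over zero. Taking products with identity maps shows that the bound $m-2$ in Theorem 3 is exact.

We show that the origin remains stationary after every change of scale, definable or not. Suppose that (4) holds for $\Gamma^\Psi$ near $\Psi(0)$, with a constant $L$, for $\|x\|\leqslant2\delta$. Take a small circle about $\Psi(0)$, parametrized by arc length $t$, and let $(a(t),b(t))$ be its image under $\Psi^{-1}$. We may assume that $|b|\leqslant\delta$. This loop winds once about the origin. It therefore contains a subarc in the region $b>0$, $|a|\leqslant\delta b^2$ that joins the two parabolas $a=\pm\delta b^2$.

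On this subarc the continuous function $\zeta=-a/b^2$ passes between $-\delta$ and $\delta$. The fiber corresponding to $t$ is

$$\{(s,\ b(t),\ \zeta(t)+s^3/b(t)^2):s\in R\}.$$

Apply (4) to the point $(0,b(t'),\zeta(t'))$ of the fiber corresponding to $t'$. We obtain

$$|\zeta(t')-\zeta(t)|\leqslant L|t'-t|+L^3|t'-t|^3/b(t)^2.$$

All Dini derivatives of $\zeta$ are thus bounded by $L$ in absolute value. So the circle has length at least $2\delta/L$, which is false when it is small enough.

**Remark.** All the results concern finite-dimensional definable sets $\Gamma$, and the variable $x$ is never changed. The necessity of Condition T is proved for definable changes of scale. Apart from Example 2, we do not decide whether a nondefinable homeomorphism can remove a stationary point near which Condition T fails.

## LITERATURE CITED

1. A. Ya. Kruger, "Generalized differentials of nonsmooth functions, and necessary conditions for an extremum," Sib. Math. J., 26, No. 3, 370-379 (1985).
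2. S. Łojasiewicz, Ensembles Semi-Analytiques, IHÉS, Bures-sur-Yvette (1965).
3. K. Kurdyka, "On gradients of functions definable in o-minimal structures," Ann. Inst. Fourier, 48, No. 3, 769-783 (1998).
4. J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, "Clarke subgradients of stratifiable functions," SIAM J. Optim., 18, No. 2, 556-572 (2007).
5. J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, "Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity," Trans. Am. Math. Soc., 362, No. 6, 3319-3363 (2010).
6. A. Daniilidis and D. Drusvyatskiy, "Sweeping by a tame process," Ann. Inst. Fourier, 67, No. 5, 2201-2223 (2017).
7. A. D. Ioffe, "Critical values of set-valued maps with stratifiable graphs. Extensions of Sard and Smale-Sard theorems," Proc. Am. Math. Soc., 136, No. 9, 3111-3119 (2008).
8. J. H. Lee and T.-S. Pham, "Openness, Hölder metric regularity, and Hölder continuity properties of semialgebraic set-valued maps," SIAM J. Optim., 32, No. 1, 56-74 (2022).
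9. H. A. Hamm and Lê Dũng Tráng, "Un théorème de Zariski du type de Lefschetz," Ann. Sci. École Norm. Sup., 6, 317-355 (1973).
10. D. B. Massey, "Real analytic Milnor fibrations and a strong Łojasiewicz inequality," in: Real and Complex Singularities, London Math. Soc. Lecture Note Ser., 380, Cambridge Univ. Press (2010), pp. 268-292.
11. M. Shiota, "Thom's conjecture on triangulations of maps," Topology, 39, No. 2, 383-399 (2000).
12. T. Ohmoto and M. Shiota, "$C^1$-triangulations of semialgebraic sets," J. Topol., 10, No. 3, 765-775 (2017).
13. W. Pawłucki, "Strict $C^p$-triangulations – a new approach to desingularization," J. Eur. Math. Soc., 26, 3863-3909 (2024).
14. L. van den Dries, Tame Topology and O-minimal Structures, Cambridge Univ. Press (1998).
15. R. T. Rockafellar and R. J.-B. Wets, Variational Analysis, Springer-Verlag, Berlin (1998).
16. J.-P. Henry, M. Merle, and C. Sabbah, "Sur la condition de Thom stricte pour un morphisme analytique complexe," Ann. Sci. École Norm. Sup., 17, 227-268 (1984).
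17. Ta Lê Loi, "Verdier and strict Thom stratifications in o-minimal structures," Illinois J. Math., 42, No. 2, 347-356 (1998).
18. C. Sabbah, "Morphismes analytiques stratifiés sans éclatement et cycles évanescents," Astérisque, 101-102, 286-319 (1983).
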